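# Optimal First-Order Complexity of Nonconvex River-Valley Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a neural network is often pictured as a river valley, with steep walls around a winding and gently sloping floor. Mixing short and long gradient steps is known to remove most of the cost of the walls for strongly convex losses with a fixed stiff subspace. We show that this speedup survives when the loss is nonconvex and the valley bends. Our assumption is that each Hessian eigenvalue either lies in $[\mu,L]$ or has modulus at most $L_0+L_1\|\nabla f\|$. Under it, gradient descent (GD) with an adaptive learning rate finds an $\epsilon$-stationary point in a number of steps that is logarithmic in the stiffness $\mu/L_0$. For initial gap $\Delta$, an accelerated version uses
$$O\Big(\sqrt{L/\mu}\;\log(2+\mu/L_0)\,\frac{L_0\Delta}{\epsilon^2}\Big)$$
queries, over a range of $\epsilon$ that does not shrink with the stiffness. We prove a matching lower bound for deterministic first-order methods. As an application, the slow phase of training with weight decay $\lambda$ shortens from $\Omega(1/\lambda)$ to $O(\log(1/\lambda))$ steps through the learning rate alone.

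## 1 Introduction

Consider a nonconvex training problem
$$\min_{x\in\mathbb R^d} f(x),$$
accessed through values and gradients of $f$. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. If $\|\nabla^2f\|\le L$ and $f(x_0)-\inf f\le\Delta$, GD finds one in $O(L\Delta/\epsilon^2)$ steps, and this is optimal without further structure (Carmon et al., 2020).

This bound charges every direction with the largest curvature. In a river-valley landscape (Wen et al., 2024), the large curvature belongs to the walls, while nearly all progress is made along the floor. A stable learning rate is limited by the walls, so the iterates move slowly along the river.

An old remedy is to alternate short steps, which descend the walls, with long steps along the floor (Gelfand and Tsetlin, 1961). Oymak (2021) and Kelner et al. (2022) proved that this can make the dependence on the condition number logarithmic. Both works assume strong convexity and a stiff subspace that is the same, or nearly the same, at every point. Oymak asked how far the latter condition can be relaxed and proposed an extension to nonconvex problems.

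A bending valley violates both conditions. The stiff directions rotate with the river, and the inner wall of a bend has negative curvature proportional to the stiffness. Adding a small quadratic therefore does not make the problem convex. We resolve this case, with the following contributions.

1. We introduce *valley smoothness*, a pointwise condition on the Hessian eigenvalues. It assumes no manifold, no control of eigenvectors and no third derivative. We show that it holds for regularized nonlinear least squares.
2. We give a learning rate rule under which GD pays only logarithmically for the stiffness (Theorem 1). It exponentially shortens the slow phase of training with small weight decay (Corollary 1).
3. We determine the deterministic first-order complexity of the class up to an absolute constant, including the logarithm, in the parameter range stated after Theorem 3.

## 2 Related Work

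**River valleys.** Wen et al. (2024) used the river-valley picture to explain warmup-stable-decay schedules. Boursier et al. (2025) showed that gradient flow with weight decay $\lambda$ drifts along the interpolation manifold on the time scale $1/\lambda$, and related this to grokking. Berthier (2026) studied the time scales of GD at the edge of stability in a gently sloping valley. In these works, the travel time is proportional to the stiffness.

**Long steps and spectral gaps.** Oymak (2021) treated strongly convex functions whose Hessian has two diagonal blocks in a fixed basis, with off-diagonal block smaller than the strong convexity parameter. Kelner et al. (2022) treated orthogonal sums of strongly convex functions, and proved a lower bound for quadratics that contains the logarithm of the gap. Goujaud et al. (2022) analyzed cyclical steps for quadratics, and locally for other functions. Davis et al. (2024) and Davis and Drusvyatskiy (2026) handle curved ravines near minimizers with fourth-order growth. The same alternation underlies projective integration of stiff equations (Gear and Kevrekidis, 2003).

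**Nonconvex complexity.** The $(L_0,L_1)$-smoothness of Zhang et al. (2020) bounds all eigenvalues by $L_0+L_1\|\nabla f\|$. On the floor of a valley the gradient is small, so this $L_0$ must be as large as the curvature of the walls. If $\nabla^2f\succeq-\nu I$, acceleration gives $\tilde O(\sqrt{L\nu}\,\Delta/\epsilon^2)$ queries (Carmon et al., 2018), which is still polynomial in the stiffness. Constrained methods avoid the stiffness when the valley is given by explicit equations. Our algorithms see only the total loss.

## 3 A Smoothness Assumption for Curved Valleys

Throughout, $f\in C^2(\mathbb R^d)$, and $B(x,\rho)$ is a closed Euclidean ball. The letter $C$ denotes absolute constants that may change from line to line.

### 3.1 Valley Smoothness

Fix $L_0>0$, $L_1\ge0$ and $0<\mu\le L$. Write
$$\kappa=L/\mu,\qquad \ell(x)=L_0+L_1\|\nabla f(x)\|.$$

**Definition 1.** The function $f$ is *$(L_0,L_1,\mu,L)$-valley smooth* on a set if, at each point $x$ of the set, $\|\nabla^2f(x)\|\le L$ and every eigenvalue of $\nabla^2f(x)$ lies in
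$$[-\ell(x),\ell(x)]\cup[\mu,L].$$

Here $\kappa$ is the condition number of the walls, and we call $\mu/L_0$ the stiffness. The two intervals may overlap where the gradient is large. The term $L_1\|\nabla f\|$ allows the river to bend.

**Example 1.** On the annulus $\frac12\le\|x\|\le\frac32$ in $\mathbb R^2$, let
$$f(x)=\tfrac K2(\|x\|-1)^2+x_1 .$$
The radial eigenvalue is $K$. The tangential eigenvalue is $K(\|x\|-1)/\|x\|$, whose modulus is at most $2+2\|\nabla f(x)\|$. So $f$ is $(2,2,K,K)$-valley smooth for every $K$. The stiff eigenvector points in every direction somewhere, and at distance $\rho$ inside the unit circle the tangential eigenvalue is below $-K\rho$.

### 3.2 Valley Smoothness in Neural Networks

Let $F:\mathbb R^d\to\mathbb R^m$ be the residual map of a model, with Jacobian $J$, and let $R$ be a regularizer or secondary loss. Assume both are $C^2$.

**Proposition 1.** Let $f=\frac12\|F\|^2+\lambda R$. Suppose that on some set $JJ^\top\succeq\sigma^2I$, $\|\nabla R\|\le B_1$, $\|\nabla^2R\|\le B_2$, and $\|\sum_ic_i\nabla^2F_i\|\le M\|c\|$ for all $c\in\mathbb R^m$. Suppose also that $\|\nabla^2f\|\le L$ there, with $L\ge\sigma^2/2$. Then $f$ is valley smooth on this set with
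$$L_0=\lambda\,(B_2+MB_1/\sigma),\qquad L_1=M/\sigma,\qquad \mu=\sigma^2/2 .$$

As $\lambda\to0$, the stiffness grows like $1/\lambda$, while $L_1$ and $\kappa$ stay fixed.

### 3.3 Properties of Valley Smoothness

The first property is a lower quadratic model. Its constant depends only on the gradient at the base point, even though the segment to $y$ may cross much stronger negative curvature. Inequalities of this form define the primal lower nice functions of Poliquin (1991).

**Lemma 1.** Let $f$ be valley smooth on $B(x,\rho)$, with $L_1\rho\le\frac12$. For all $y\in B(x,\rho/2)$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-3\ell(x)\|y-x\|^2 .$$

The second property bounds the secant curvature between two points of the floor. Averaging Hessians along the segment would destroy the spectral gap. We instead invert $\nabla f-c\,\mathrm{id}$ for a value $c$ inside the gap, as in classical nonresonance arguments (Dolph, 1949).

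**Lemma 2.** Let $G,t>0$ and $\ell=L_0+L_1G$, with $t\mu\ge2$ and $t\ell\le\frac1{26}$. Let $f$ be valley smooth on $B(x,8tG)$. If $y$ is joined to $x$ by a continuous path in $B(x,tG)$ along which $\|\nabla f\|\le G$, then
$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\le\Big(\frac4{t\mu}+15\sqrt{t\ell}\Big)tG^2 .$$

Combining these lemmas over all time scales between $1/\mu$ and $1/\ell$ gives the main structural fact. Whatever gradient remains after a short implicit step persists through a very long one.

**Lemma 3.** Let $\theta>0$ be smaller than a suitable absolute constant. Let $G=\|\nabla f(u)\|>0$ and $\theta^{-2}/\mu\le T\le\theta^2/\ell(u)$. If $f$ is valley smooth on $B(u,30TG)$, there are points $p,z$ with gradient norms at most $2G$ such that
$$\|p-u\|\le\frac{4G}{\theta^2\mu},\qquad z=u-T\nabla f(z),\qquad \|\nabla f(p)\|^2\le\|\nabla f(z)\|^2+C\theta G^2 .$$

## 4 Theory of GD

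Fix an accuracy $\epsilon>0$ and set
$$a=L_0+\kappa L_1\epsilon .$$

**Assumption 1.** $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** $f$ is $(L_0,L_1,\mu,L)$-valley smooth at all points within distance $\epsilon/a$ of the set $S=\{x:f(x)\le f(x_0)\}$.

### 4.1 The Learning Rate Rule

Let $\theta$ be a sufficiently small absolute constant, and define
$$r=\frac{\theta^5\epsilon}{a},\qquad \bar\tau=\frac{\theta^6}{a},\qquad \tau=\min\Big\{\frac1{\theta^3\mu},\bar\tau\Big\},\qquad \zeta=\frac{\bar\tau\epsilon^2}{64}.$$
The rule has two subroutines.

- $\mathrm{Relax}(u)$ takes $n=\lceil L\tau+1/\theta\rceil$ GD steps from $u$ with learning rate $\tau/n$.
- $\mathrm{Settle}(u_0)$ iterates $u_{j+1}=\mathrm{Relax}(u_j)$. At the first $j\ge1$ with $\|\nabla f(u_{j+1})\|>\frac12\|\nabla f(u_j)\|$, it returns $v=u_{j+1}$ and $G=\|\nabla f(u_j)\|$.

The method runs in rounds, the first starting at $x_0$. A round starting at $x$ proceeds as follows.

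1. If $\|\nabla f(x)\|>Lr$, move to $x-r\nabla f(x)/\|\nabla f(x)\|$.
2. Otherwise compute $(v,G)=\mathrm{Settle}(x)$, take the long step $y=v-\frac rG\nabla f(v)$, and run $\mathrm{Settle}(y)$.

Two events *interrupt* a round. If an evaluated point has gradient norm at most $\epsilon$, the method outputs it. If an evaluated point has value at most $f(x)-\zeta$, the next round starts there. We will prove that every round is interrupted.

Each move is a GD step from the current iterate with a positive learning rate, and no step is undone. The long learning rate can be of order $1/a$, far above $2/L$, so the loss may spike within a round.

### 4.2 Upper Bound

**Theorem 1.** Under Assumptions 1 and 2, GD with this rule finds an $\epsilon$-stationary point in
$$O\left(\kappa\,\log\Big(2+\frac\mu a\Big)\Big(1+\frac{L_0\Delta}{\epsilon^2}+\frac{\kappa L_1\Delta}{\epsilon}\Big)\right)$$
steps. The hidden constant is absolute.

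Multiplying $\mu$ and $L$ by the same large factor changes only the logarithm. In Example 1, started on the unit circle with a small fixed $\epsilon$, the bound is $O(\log K)$. The bounds of Section 2 that apply to this example are polynomial in $K$.

**Corollary 1.** Let $F(x)=\mathcal N(x)-b$, where $\mathcal N:\mathbb R^d\to\mathbb R^m$ is $C^\infty$. For Lebesgue-almost every label vector $b$ and every $x_0$ with $F(x_0)=0$, there are $c_0,C_0>0$ such that the following holds for all $\lambda,\epsilon'\in(0,c_0)$. On $f=\frac12\|F\|^2+\frac\lambda2\|x\|^2$, GD with the rule above finds, within $C_0\,\epsilon'^{-2}\log(1/\lambda)$ steps, a point satisfying
$$\|F(x)\|\le C_0\lambda,\qquad \min_{\xi\in\mathbb R^m}\|x+J(x)^\top\xi\|\le\epsilon' .$$

Such a point is an approximate KKT point of minimum-norm interpolation. For comparison, with learning rates at most $1/L$, the descent inequality gives $\|x_k-x_0\|^2\le2k\Delta/L$. Here $\Delta=O(\lambda)$, so those learning rates need $\Omega(1/\lambda)$ steps to move a constant distance.

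## 5 Theory of General First-Order Methods

### 5.1 Upper Bound

Replacing $\mathrm{Relax}$ by an accelerated proximal step improves the leading factor from $\kappa$ to $\sqrt\kappa$.

**Theorem 2.** Under Assumptions 1 and 2, a deterministic first-order method finds an $\epsilon$-stationary point with
$$O\left(\sqrt\kappa\,\log\Big(2+\frac\mu a\Big)\Big(1+\frac{L_0\Delta}{\epsilon^2}+\frac{\kappa L_1\Delta}{\epsilon}\Big)\right)$$
evaluations of $f$ and $\nabla f$. The hidden constant is absolute.

### 5.2 Lower Bound

**Theorem 3.** Let $\kappa\ge32$, $\mu\ge L_0$ and $\epsilon\le\sqrt{L_0\Delta}/100$. For every deterministic first-order method started at $0$, there is a function, in some finite dimension, that is $(L_0,0,\mu,L)$-valley smooth everywhere and has $f(0)-\inf f\le\Delta$, on which the method needs
$$\Omega\left(\sqrt\kappa\,\log\Big(2+\frac\mu{L_0}\Big)\frac{L_0\Delta}{\epsilon^2}\right)$$
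queries to find an $\epsilon$-stationary point.

This function belongs to the class for every $L_1\ge0$. If in addition $\kappa L_1\epsilon\le L_0$, Theorems 2 and 3 match up to an absolute constant. That condition does not involve the stiffness, so in this range a curved valley is no harder than a straight one, however steep its walls. The logarithm multiplies the whole bound and cannot be paid once at the start.

## 6 Conclusion

A gap in the Hessian spectrum makes the cost of stiffness logarithmic, even when the loss is nonconvex and the valley bends. GD achieves this through its learning rate alone, and an accelerated version is optimal among deterministic methods.

Our rules use exact gradients and known parameters, and their absolute constants are large. We have not shown that the dependence on $\kappa$ in the term $L_1\Delta/\epsilon$ is optimal. The assumption also excludes sharp ridges with small gradient. Ridges, gradient noise and lower bounds for randomized methods remain open.

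## A Proofs for Section 3

In all proofs, the constants $C$ are independent of the small parameters $\theta$ and $\delta$.

### A.1 Proof of Proposition 1

We have $\sigma\|F\|\le\|J^\top F\|\le\|\nabla f\|+\lambda B_1$. Therefore
$$\|\nabla^2f-J^\top J\|\le M\|F\|+\lambda B_2\le\ell(x).$$
The spectrum of $J^\top J$ lies in $\{0\}\cup[2\mu,\infty)$. By Weyl's inequality, an eigenvalue $\xi<\mu$ of $\nabla^2f$ satisfies either $|\xi|\le\ell(x)$ or $\xi\ge2\mu-\ell(x)$. In the second case $-\ell(x)\le\xi<\mu<\ell(x)$, so again $|\xi|\le\ell(x)$. ∎

### A.2 Proof of Lemma 1

Write $\ell=\ell(x)$. On the open ball of radius $\rho$ around $x$, define
$$h(y)=f(y)-\langle\nabla f(x),y-x\rangle-2\ell\rho^2\log\Big(1-\frac{\|y-x\|^2}{\rho^2}\Big).$$
The barrier term has gradient $\omega(y)(y-x)$ and Hessian at least $\omega(y)I$, where
$$\omega(y)=\frac{4\ell}{1-\|y-x\|^2/\rho^2}\ge4\ell .$$
At a critical point $y$ of $h$ we have $\|\nabla f(y)\|\le\|\nabla f(x)\|+\omega(y)\rho$. Hence $\ell(y)\le\ell+\omega(y)/2\le3\omega(y)/4$, and $\nabla^2h(y)\succ0$. So every critical point is a nondegenerate local minimum.

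Since $h\to\infty$ at the boundary, each gradient flow trajectory of $h$ stays in a compact set. It accumulates at a critical point and therefore converges to it. The basins of the critical points are open and disjoint, and they cover a connected set. Thus $x$ is the only critical point, and it is the global minimizer.

The claim follows from $h(y)\ge h(x)$ and $\log(1-s)\ge-4s/3$ for $0\le s\le1/4$. ∎

### A.3 Proof of Lemma 2

We use a local form of Hadamard's inverse function theorem; compare John (1968).

**Lemma 4.** Let $\Phi:\mathbb R^d\to\mathbb R^d$ be $C^1$. Suppose $D\Phi(p)$ is invertible with $\|D\Phi(p)^{-1}\|\le K$ whenever $\|p-x\|\le K\rho$ and $\|\Phi(p)-\Phi(x)\|\le\rho$. If $y$ is joined to $x$ by a continuous path along which $\|\Phi(\cdot)-\Phi(x)\|<\rho$, then $\|y-x\|\le K\|\Phi(y)-\Phi(x)\|$.

*Proof.* Call $s\le\rho$ admissible if, on the open ball of radius $s$ around $\Phi(x)$, there is a continuous map $\Psi$ into $B(x,K\rho)$ with $\Phi\circ\Psi=\mathrm{id}$ and $\Psi(\Phi(x))=x$. By the inverse function theorem, small radii are admissible, and any such $\Psi$ is $C^1$ and $K$-Lipschitz. It is unique, because two such maps agree on a set that is open and closed. Hence the supremum $s$ of the admissible radii is admissible.

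Suppose $s<\rho$. Then $\Psi$ extends continuously to the closed ball, with values in $B(x,Ks)$. The inverse function theorem extends it to a small ball around each boundary point. These extensions agree, because their overlaps are convex and meet the closed ball. By compactness a larger radius is admissible, a contradiction. So $s=\rho$.

Along the given path, the set of times at which $\Psi(\Phi(p))=p$ is nonempty and closed. It is open because $\Phi$ is locally injective near the range of $\Psi$. Thus $y=\Psi(\Phi(y))$, and the Lipschitz bound applies. ∎

To prove Lemma 2, set
$$c=\min\Big\{\frac\mu2,\frac1{t\sqrt{t\ell}}\Big\},\qquad \Phi(p)=\nabla f(p)-cp,\qquad \rho=4ctG .$$
Since $ct\ge1$, along the path we have $\|\Phi(\cdot)-\Phi(x)\|\le2G+ctG<\rho$.

If $\|p-x\|\le8tG$ and $\|\Phi(p)-\Phi(x)\|\le\rho$, then $\|\nabla f(p)\|\le G+\rho+8ctG\le13ctG$. At such points
$$\ell(p)\le\bar\ell:=13ct\ell\le c/2 .$$
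As $\mu-c\ge c$, all eigenvalues of $D\Phi(p)$ have modulus at least $c-\bar\ell$. Lemma 4 applies with $K=1/(c-\bar\ell)$, since $K\rho\le8tG$, and gives
$$(c-\bar\ell)\|y-x\|\le\|\nabla f(y)-\nabla f(x)-c(y-x)\| .$$
Squaring and rearranging,
$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\le\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2c}+\bar\ell\|y-x\|^2\le\Big(\frac2{ct}+13ct^2\ell\Big)tG^2 .$$
The choice of $c$ gives the stated bound. ∎

### A.4 Proof of Lemma 3

**The path of implicit steps.** Write $\ell=\ell(u)$. Continue the solution of $p(t)+t\nabla f(p(t))=u$ from $p(0)=u$. Put $g(t)=\nabla f(p(t))$ and $H=\nabla^2f(p(t))$.

While $t\le T$ and $\|g(t)\|\le2G$, we have $H\succeq-2\ell I$ and $I+tH\succeq I/2$. The implicit function theorem gives
$$\dot p=-(I+tH)^{-1}g,\qquad \dot g=-H(I+tH)^{-1}g .$$
Hence $\dot p$ is bounded and $\|g(t)\|\le e^{4\ell t}G<2G$. The path therefore exists on $[0,T]$. Set
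$$z=p(T),\qquad n(t)=\|g(t)\|^2,\qquad e(t)=\frac1{t\mu}+\sqrt{t\ell}.$$

**One scale.** Let $1/(\theta\mu)\le t\le T/4$, and let $s<s'$ be two of the times $t,2t,4t$. Consider
$$f(p(s))-f(p(s'))-\langle g(s'),p(s)-p(s')\rangle$$
and the same expression with $s$ and $s'$ exchanged.

Each is at least $-C\ell t^2G^2$, by Lemma 1 with $\rho=6TG$. Their sum is at most $Ce(t)\,tG^2$, by Lemma 2 with $2G$ and $6t$ in place of $G$ and $t$. All balls involved lie in $B(u,30TG)$. So both expressions have modulus at most $Ce(t)\,tG^2$.

This gives two approximations of $f(p(s))-f(p(s'))$, one using $g(s)$ and one using $g(s')$. Average them with weights proportional to $s$ and $s'$. Since $p(s)-p(s')=s'g(s')-sg(s)$, we obtain
$$\left|f(p(s))-f(p(s'))-\frac{s'^2n(s')-s^2n(s)}{s+s'}\right|\le Ce(t)\,tG^2 .$$
Add the estimates for $(t,2t)$ and $(2t,4t)$, and subtract the one for $(t,4t)$. The function values cancel, and the fractions sum to $\frac{2t}{15}\,[5n(2t)-4n(4t)-n(t)]$. Therefore
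$$n(2t)-n(4t)\le\tfrac14\big(n(t)-n(2t)\big)+Ce(t)G^2 .\tag{1}$$

**All scales.** Choose $t_k=2^kt_0$ with $t_0\in[1/(\theta\mu),2/(\theta\mu))$ and $t_K=T$. Summing two geometric series gives $\sum_{k\le K}e(t_k)\le C\theta$.

Let $m$ be the first index with $t_m\ge\theta^{-2}/\mu$. Then $t_m<2\theta^{-2}/\mu$ and $2^{-m}\le2\theta$. Iterating (1) from $n(t_0)-n(t_1)\le4G^2$ yields
$$n(t_m)-n(T)=\sum_{k=m}^{K-1}\big(n(t_k)-n(t_{k+1})\big)\le C\Big(4^{-m}+\sum_{k\le K}e(t_k)\Big)G^2\le C\theta G^2 .$$
Take $p=p(t_m)$, which satisfies $\|p-u\|\le2t_mG$. ∎

## B Proofs for Section 4

Fix a round starting at $x\in S$ with $\|\nabla f(x)\|\le Lr$, and let $\mathcal B=B(x,10r)$. Since $50r\le\epsilon/a$, the function is valley smooth on $B(x,50r)$.

On $\mathcal B$ the gradient norm is at most $11Lr$. As $\kappa L_1r\le\theta^5$,
$$-\nu I\preceq\nabla^2f\preceq LI\ \text{ on }\mathcal B,\qquad \nu:=L_0+11L_1Lr,\qquad \nu\tau\le\theta^6+11\theta^2\le\theta .\tag{2}$$
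If $G\ge\epsilon$ and $\|\nabla f(u)\|\le2G$, then $r\ell(u)\le2\theta^5G$. For such $u\in\mathcal B$ and any $v\in\mathcal B$, Lemma 1 with $\rho=40r$ gives
$$f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle-6\theta^5\,\frac Gr\,\|v-u\|^2 .\tag{3}$$
Finally, define
$$E(u,p)=\big(\|u-p\|^2+\tau^2\|\nabla f(p)\|^2\big)^{1/2}.$$

### B.1 Relaxation

Part (a) below is a discrete version of the smoothing estimate for convex gradient flows (Brezis, 1973).

**Lemma 5.**

(a) If $p\in B(x,4r)$ and $E=E(u,p)\le r$, then $u^+=\mathrm{Relax}(u)$ satisfies
$$f(u^+)\le f(u),\qquad \|u^+-p\|\le3E,\qquad \tau\|\nabla f(u^+)\|\le(1+C\theta)E .$$

(b) If $\mathrm{Relax}(x)$ evaluates no point of value at most $f(x)-\zeta$, then some $p$ satisfies $E(x,p)^2\le16\tau\zeta$.

*Proof.* Let $\eta=\tau/n\le1/L$. Denote the GD iterates by $w_0,\dots,w_n$, their values by $f_k$ and their gradients by $g_k$.

(a) Put $d_k=\|w_k-p\|$. By (2), $d_{k+1}\le(1+\eta\nu)d_k+\eta\|\nabla f(p)\|$. Inductively $d_k\le\sqrt2e^\theta E\le2E$, so the iterates stay in $\mathcal B$. In particular $f_k-f_{k+1}\ge\frac\eta2\|g_k\|^2$. This proves the first two claims.

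We have $g_{k+1}=M_kg_k$ for a symmetric matrix with $0\preceq M_k\preceq(1+\eta\nu)I$. Hence
$$\|g_{k+1}\|\le(1+\eta\nu)\|g_k\|,\qquad \|g_{k+1}\|^2\le(1+\eta\nu)\langle g_{k+1},g_k\rangle .$$
By (2) and the descent inequality,
$$\eta\langle g_{k+1},g_k\rangle\le f_k-f_{k+1}+\tfrac\nu2\eta^2\|g_k\|^2\le(1+\eta\nu)(f_k-f_{k+1}).$$
Together these give $f_k-f_{k+1}\ge\eta e^{-2\theta}\|g_n\|^2$, and so $f_k-f_n\ge(n-k)\eta e^{-2\theta}\|g_n\|^2$.

Expanding $d_{k+1}^2$ and using (2) and the descent inequality again,
$$d_{k+1}^2\le(1+\eta\nu)d_k^2-2\eta\,(f_{k+1}-f(p)).$$
Summing over $k<n$,
$$d_n^2+2\tau(f_n-f(p))+\big(1-\tfrac1n\big)e^{-2\theta}\tau^2\|g_n\|^2\le d_0^2+4\theta E^2 .$$
Since $f_n-f(p)\ge-\|\nabla f(p)\|d_n-\frac\nu2d_n^2$, the first two terms sum to at least $-\tau^2\|\nabla f(p)\|^2-4\theta E^2$. As $1/n\le\theta$, the third claim follows.

(b) If $w_k\in B(x,r)$, then $\|g_k\|\le2Lr$. So $w_{k+1}\in\mathcal B$, and the descent inequality holds for this step. By induction and the hypothesis, for all $k\le n$,
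$$\sum_{i<k}\eta\|g_i\|^2\le2\zeta,\qquad \|w_k-x\|^2\le2\tau\zeta\le r^2 ,$$
where the second bound uses Cauchy–Schwarz. Some $k<n$ has $\tau\|g_k\|^2\le2\zeta$. Take $p=w_k$. ∎

### B.2 Settling

The next lemma shows that, once the gradient stops halving, the long step lands close to a point of much lower loss. From here on, we use $\mathrm{Relax}$ only through Lemma 5.

**Lemma 6.** There is an absolute $\delta_0>0$ such that the following holds for $\theta\le\delta\le\delta_0$. Suppose $\tau=\theta^{-3}/\mu$, $p\in B(x,3r)$ and $E(u_0,p)\le\delta r$. Within $2+\log_2(\mu/a)$ calls of $\mathrm{Relax}$, either the round is interrupted or $\mathrm{Settle}(u_0)$ returns $(v,G)$. In the latter case,
$$\epsilon<G\le2\delta r/\tau,\qquad f(v)\le f(u_0),\qquad \|v-p\|\le15\delta r,\qquad \|\nabla f(v)\|\le2G,$$
and there is a point $z$ with $\|\nabla f(z)\|\le2G$ such that
$$\|z-v\|\le(2+6\delta)r,\qquad f(z)\le f(v)-\frac{Gr}{10},\qquad \Big\|v-\frac rG\nabla f(v)-z\Big\|\le C\sqrt\delta\,r .$$

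*Proof.* Write $G_j=\|\nabla f(u_j)\|$. Lemma 5(a) gives $\tau G_1\le2\delta r$ and $\|u_1-p\|\le3\delta r$. For $j\ge1$, apply it with both points equal to $u_j$. This gives $\|u_{j+1}-u_j\|\le3\tau G_j$ and $G_{j+1}\le2G_j$.

Up to the stopping index, $G_j\le2^{1-j}G_1$. So all iterates stay within $15\delta r$ of $p$, which justifies each application inductively. Without an interruption $G_j>\epsilon$, and $G_1/\epsilon\le r/(\tau\epsilon)\le\mu/a$. This proves the bound on the number of calls and the first display.

Let $u=u_j$ at the stopping index, so that $v=\mathrm{Relax}(u)$ and $\|v-u\|\le6\delta r$. Put $T=r/G$. Then $T\ge\tau\ge\theta^{-2}/\mu$ and $T\ell(u)\le\theta^2$. Lemma 3 gives points $p'$ and $z$, with $\|p'-u\|\le4\theta\tau G$. Applying Lemma 5(a) to $u$ and $p'$,
$$\|\nabla f(v)\|^2\le(1+C\theta)\big(\|\nabla f(p')\|^2+16\theta^2G^2\big)\le\|\nabla f(z)\|^2+C\theta G^2 .\tag{4}$$
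We also have
$$v-z=T\nabla f(z)+(v-u),\tag{5}$$
so $\|v-z\|\le(2+6\delta)r$.

Adding (3) for the ordered pairs $(v,z)$ and $(z,v)$ gives $\langle\nabla f(v)-\nabla f(z),v-z\rangle\ge-C\theta^5Gr$. Substituting (5) and dividing by $T$,
$$\langle\nabla f(v)-\nabla f(z),\nabla f(z)\rangle\ge-C\delta G^2 .$$
Combined with (4), this yields
$$\|\nabla f(v)-\nabla f(z)\|^2=\|\nabla f(v)\|^2-\|\nabla f(z)\|^2-2\langle\nabla f(v)-\nabla f(z),\nabla f(z)\rangle\le C\delta G^2 .$$
With (5), this proves the last claim of the lemma.

The stopping rule gives $\|\nabla f(v)\|>G/2$, so $\|\nabla f(z)\|\ge G/3$ when $\delta_0$ is small. By (3) at $z$ and (5),
$$f(v)-f(z)\ge T\|\nabla f(z)\|^2-C\delta Gr\ge Gr/10 .\qquad∎$$

### B.3 Proof of Theorem 1

We show that each round is interrupted within $O(\log(2+\mu/a))$ calls of $\mathrm{Relax}$. We may assume $\|\nabla f(x)\|>\epsilon$.

If $\|\nabla f(x)\|>Lr$, step 1 lowers the loss by at least $r\|\nabla f(x)\|-Lr^2/2\ge r\epsilon/2\ge\zeta$, which interrupts the round.

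Otherwise, suppose the loss test does not interrupt the first call of $\mathrm{Relax}$. Lemma 5(b) gives a point $p$ with
$$E(x,p)\le\tfrac12\epsilon\sqrt{\tau\bar\tau}\le\theta r .$$
If $\tau=\bar\tau$, Lemma 5(a) shows that this call returns a point of gradient norm at most $\epsilon$. So assume $\tau=\theta^{-3}/\mu$.

Apply Lemma 6 with $\delta=\theta$. Unless the round is interrupted, we obtain $v$, $G$ and $z\in B(x,3r)$ with
$$f(z)\le f(x)-Gr/10,\qquad E(y,z)\le C\sqrt\theta\,r,$$
where $y$ is the result of the long step.

Apply Lemma 6 again with $u_0=y$, $p=z$ and $\delta=C\sqrt\theta$. Unless the round is interrupted, we obtain $v'$, $G'$ and $z'$ with
$$\|v'-z\|\le C\sqrt\theta\,r,\qquad \|z'-z\|\le3r,\qquad f(z')\le f(v')-G'r/10 .$$
Inequality (3), at $v'$ and at $z$, gives
$$f(v')\le f(z)+C\sqrt\theta\,G'r,\qquad f(z')\ge f(z)-7Gr .$$
These three bounds on function values imply $(\frac1{10}-C\sqrt\theta)G'\le7G$, so $G'\le100G$. Consequently
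$$f(v')\le f(x)-\frac{Gr}{10}+C\sqrt\theta\,Gr\le f(x)-\frac{\epsilon r}{20}\le f(x)-\zeta .$$
The round is thus interrupted at $v'$ at the latest.

Every round except the last lowers the loss by at least $\zeta$. So all rounds start in $S$, and there are at most $1+\Delta/\zeta=O(1+a\Delta/\epsilon^2)$ of them. Each call of $\mathrm{Relax}$ takes $O(\kappa)$ steps. ∎

### B.4 Proof of Corollary 1

By Sard's theorem, almost every $b$ is a regular value of $\mathcal N$. Then $J$ has full row rank on the compact set
$$Z=\{x:F(x)=0,\ \|x\|\le\|x_0\|\},$$
and hence on a compact neighborhood $\mathcal K$ of $Z$. Proposition 1 applies on $\mathcal K$ with $B_2=1$ and with $\sigma,M,B_1,L$ independent of $\lambda\le1$.

Take $\epsilon=\lambda\epsilon'$. Then $\lambda\le a=O(\lambda)$, $\epsilon/a\le\epsilon'$, and we may take $\Delta=\lambda\|x_0\|^2/2$. Points of $S$ satisfy $\|x\|\le\|x_0\|$ and $\|F(x)\|\le\sqrt\lambda\,\|x_0\|$. By compactness, the $\epsilon/a$-neighborhood of $S$ lies in $\mathcal K$ once $\lambda$ and $\epsilon'$ are small.

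Theorem 1 now gives the step count. Its output satisfies $\|x+J^\top F/\lambda\|\le\epsilon'$, which also implies $\|F\|\le\lambda(B_1+\epsilon')/\sigma$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 2

By Appendix B, it suffices to give a version of $\mathrm{Relax}$ that satisfies Lemma 5 and uses $O(\sqrt\kappa)$ queries. We use recursive regularization (Allen-Zhu, 2018; Lan et al., 2023) and the following standard result (Lan, 2020, Section 3.3).

> If $h$ is convex with $\Lambda$-Lipschitz gradient on a closed ball, and $q$ minimizes $h$ on that ball, then $k$ steps of the accelerated projected gradient method from $v$ query only points of the ball and return a point of value at most $h(q)+C\Lambda\|v-q\|^2/k^2$.

**The subroutine.** Given $u$, let $h_0=f+\frac1{2\tau}\|\cdot-u\|^2$. By (2), on $\mathcal B$ this function is $\lambda_0$-strongly convex and $\Lambda$-smooth, with $\lambda_0=1/(2\tau)$ and $\Lambda=L+1/\tau$. Put $\lambda_j=4^j\lambda_0$, and let $K$ be the first index with $\lambda_K\ge\Lambda$.

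Start with $v_0=u$. For $j=0,\dots,K$, let $q_j$ denote the minimizer of $h_j$ on $\mathcal B$. Run the accelerated method from $v_j$ for enough steps to guarantee
$$h_j(v_{j+1})-h_j(q_j)\le\tfrac12\lambda_j\theta^2\|v_j-q_j\|^2 .\tag{6}$$
Evaluate $f$ and $\nabla f$ at $v_{j+1}$, and set $h_{j+1}=h_j+\frac12\lambda_{j+1}\|\cdot-v_{j+1}\|^2$. Return $u^+=v_{K+1}$.

For $j\le K$, the function $h_j$ is $\lambda_j$-strongly convex and $7\Lambda$-smooth. The total cost is therefore
$$\sum_{j\le K}O\big(\theta^{-1}\sqrt{\Lambda/\lambda_j}\big)=O(\sqrt\kappa).$$
Write $q=q_0$ and $D=\|u-q\|$.

**Lemma 5(b).** Here $u=x$. Strong convexity and (6) give
$$f(x)-f(v_1)\ge h_0(x)-h_0(v_1)\ge\frac{D^2}{8\tau}.$$
So $D^2\le8\tau\zeta<r^2$. Thus $q$ is interior to $\mathcal B$ and $\tau\nabla f(q)=x-q$. It follows that $E(x,q)^2=2D^2\le16\tau\zeta$.

**Lemma 5(a).** By (2), $h_0$ is in fact $(1-\theta)/\tau$-strongly convex. Hence $\|q-p\|\le\tau\|\nabla h_0(p)\|/(1-\theta)\le2E$. So $q\in B(x,6r)$ and $u=q+\tau\nabla f(q)$. Using (2),
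$$\|u-p\|^2\ge(1-2\theta)\|q-p\|^2-2\tau\|\nabla f(p)\|\,\|q-p\|+D^2 ,$$
which implies $D^2\le(1+8\theta)E^2$.

By (6), $\|v_{j+1}-q_j\|\le\theta\|v_j-q_j\|$. The minimality of $q_j$ and $q_{j+1}$ gives $\|v_{j+1}-q_{j+1}\|\le\|v_{j+1}-q_j\|$. Therefore
$$\|v_j-q_j\|\le\theta^jD,\qquad \|u^+-v_j\|\le2\theta^jD,\qquad \|u^+-q\|\le3\theta D,\qquad \|q_K-q\|\le4\theta D .$$
In particular $q_K$ is interior, so $\nabla h_K(q_K)=0$ and
$$\|\nabla h_0(u^+)\|\le7\lambda_K\theta^{K+1}D+\sum_{j=1}^K2\lambda_j\theta^jD\le\frac{C\theta D}{\tau}.$$

Since $\tau\nabla f(u^+)=\tau\nabla h_0(u^+)+u-u^+$, we get $\tau\|\nabla f(u^+)\|\le(1+C\theta)E$. Also $\|u^+-p\|\le2E+3\theta D\le3E$. Finally, by convexity,
$$h_0(u^+)-h_0(q)\le\frac{C\theta^2D^2}{\tau}\le\frac{D^2}{4\tau}\le h_0(u)-h_0(q),$$
so $f(u^+)\le h_0(u^+)\le f(u)$. ∎

### C.2 Proof of Theorem 3

We start from a chain of springs with a separable nonconvex potential, in the style of Carmon et al. (2021). We then hide each spring behind a long quadratic chain. Inserting such chains is also used in min-max lower bounds (Li et al., 2021). Here they must be tuned so that the spectral gap is preserved.

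**The slow chain.** Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le12$ such that

- $\chi(0)=0$;
- $\chi=1$ on $(-\infty,-\frac18]\cup[\frac18,\frac12]$;
- $\chi=0$ on $[1,\infty)$.

Cubic interpolation provides one. For $x\in\mathbb R^N$, with the convention $x_0=1$ in this subsection, let
$$\phi(x)=\sum_{i=1}^N\Big[\tfrac12(x_i-x_{i-1})^2-\int_0^{x_i}\chi(s)\,ds\Big].$$
Then $\|\nabla^2\phi\|\le16$ and $\phi(0)-\inf\phi\le2N$. We claim that
$$x_N=0\quad\Longrightarrow\quad\|\nabla\phi(x)\|\ge\tfrac18 .\tag{7}$$

With $x_{N+1}=x_N$, we have $\partial_i\phi=2x_i-x_{i-1}-x_{i+1}-\chi(x_i)$. If $\min_ix_i\le-\frac18$, then $\partial_i\phi\le-1$ at a minimizing index. Otherwise take the first $i$ with $x_i<\frac12$, so that $x_{i-1}+x_{i+1}\ge\frac38$. If $x_i\le\frac18$, then $\partial_i\phi\le-\frac18$. If $x_i>\frac18$, then $\chi(x_i)=1$ and $\partial_i\phi\le-\frac38$. This proves (7).

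**The stiff links.** Set
$$\gamma=\frac{L_0}{16},\qquad \beta=\frac L{16},\qquad \omega=\sqrt{\frac{32}\kappa}\le1,\qquad n+1=\Big\lfloor\frac{\operatorname{arsinh}(\mu/\gamma)}{\omega}\Big\rfloor .$$
Then $n\ge2$ and $n+1=\Omega(\sqrt\kappa\log(2+\mu/L_0))$.

Let $A$ be the $n\times n$ tridiagonal matrix with diagonal entries $2\beta\cosh\omega$ and off-diagonal entries $-\beta$. Since $\beta\omega^2=2\mu$, we have $2\mu I\preceq A\preceq6\beta I$. Direct substitution shows that
$$(A^{-1}e_1)_j=\frac{\sinh((n+1-j)\omega)}{\beta\sinh((n+1)\omega)}\le\frac{e^{-j\omega}}\beta .$$
Hence $\|A^{-1}e_n\|^2=\|A^{-1}e_1\|^2\le1/(2\omega\beta^2)$.

Define $w>0$ by $w^2(A^{-1})_{n1}=\gamma$. For $2\le i\le N$, put
$$W_ix=wA^{-1}(x_{i-1}e_1+x_ie_n).$$
The stacked linear map $W$ satisfies
$$\|W\|^2\le4w^2\|A^{-1}e_1\|^2\le\frac{2\gamma\sinh((n+1)\omega)}{\beta\omega^2}\le1 .$$
With additional variables $y_2,\dots,y_N\in\mathbb R^n$, define
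$$f_0(x,y)=\gamma\phi(x)+\frac12\sum_{i=2}^N(y_i-W_ix)^\top A\,(y_i-W_ix).$$

**Spectrum.** Let $\mathbf A$ be block diagonal with blocks $A$. The nonzero Hessian eigenvalues of the quadratic sum are the eigenvalues of $\mathbf A^{1/2}(I+WW^\top)\mathbf A^{1/2}$. They lie in $[2\mu,12\beta]=[2\mu,3L/4]$. The Hessian of $\gamma\phi$ has norm at most $L_0\le\mu\le L/32$. By Weyl's inequality, the spectrum of $\nabla^2f_0$ lies in $[-L_0,L_0]\cup[\mu,L]$.

**Gradient and initial gap.** We have $\gamma\nabla\phi=\nabla_xf_0+W^\top\nabla_yf_0$. By (7), whenever $x_N=0$,
$$\|\nabla f_0\|\ge\frac{\gamma}{8\sqrt2}>\frac\gamma{12}.$$
Also $f_0(0)-\inf f_0\le2\gamma N$.

**Chain structure.** The $i$-th quadratic term contains the monomial $w^2(A^{-1})_{n1}x_{i-1}x_i=\gamma x_{i-1}x_i$. It cancels the monomial $-\gamma x_{i-1}x_i$ of $\gamma\phi$.

Order the $D=1+(N-1)(n+1)$ coordinates as $x_1,y_2,x_2,\dots,y_N,x_N$. After the cancellation, $f_0$ consists of products of consecutive coordinates and terms in a single coordinate. Except for $x_1$, each single-coordinate term has derivative zero at $0$. So if the coordinates in positions $k,\dots,D$ vanish, the partial derivatives in positions $k+1,\dots,D$ vanish too.

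**Scaling.** Let $\tilde f=s^2f_0(\cdot/s)$, with
$$s=\frac{12\epsilon}\gamma,\qquad N=\Big\lfloor\frac{L_0\Delta}{4608\,\epsilon^2}\Big\rfloor\ge2 .$$
The Hessian spectrum is unchanged and $\tilde f(0)-\inf\tilde f\le\Delta$. Moreover $\|\nabla\tilde f\|>\epsilon$ whenever the last coordinate is zero.

**The adversary.** We finish with the standard resisting oracle (Carmon et al., 2020). In $\mathbb R^{2D}$, let $f(\xi)=\tilde f(V^\top\xi)$, where $V$ has orthonormal columns $v_1,\dots,v_D$. This adds only zero eigenvalues to the Hessian.

After the $k$-th query $\xi_k$, choose $v_k$ orthogonal to $\xi_1,\dots,\xi_k$ and to the earlier columns. Then $V^\top\xi_k$ vanishes in positions $k,\dots,D$. By the chain structure, the answer to $\xi_k$ depends only on $v_1,\dots,v_k$, so the construction is consistent.

Each of the first $D$ queries is orthogonal to $v_D$ and therefore has gradient norm greater than $\epsilon$. Since $D\ge N(n+1)/2$, the theorem follows. ∎
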